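# The Cost of Environment Poisoning in Reinforcement Learning: Near-Tight Bounds and Their Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how cheaply an attacker can force a target policy on a planning agent by poisoning rewards and transitions. Rakhsha et al. gave lower and upper bounds on this cost, but both can be off by an unbounded factor, even with three states. We prove bounds that are at least as good on every instance. For the $\ell_\infty$ cost they agree up to a factor $b+1$ and an explicit loss in the optimality margin, where $b$ is the largest number of successors of a state-action pair. They cover discounted and average rewards and come with a polynomial-time attack. We then show that, unless P = NP, the factor cannot be brought below $b$ for any $b\ge3$, and the margin loss cannot be improved by a power. In particular, it is NP-hard to decide whether a transitions-only attack exists.

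## 1. Introduction

In an environment poisoning attack, an adversary edits a Markov decision process (MDP) so that an agent planning in it adopts a policy of the adversary's choice. The size of the smallest successful edit measures how vulnerable the environment is.

If only rewards can be edited, this size is the value of a convex program (Ma et al., 2019; Rakhsha et al., 2020). If transitions can be edited too, the problem is non-convex. Theorem 1 of Rakhsha et al. (2021) bounds its value from both sides, and their experiments solve it heuristically. We know of no later improvement of these bounds, and of no approximation guarantee for the problem.

### 1.1 Overview of our Results and Contributions

**Bounds on the attack cost.** Theorem 1 places the optimal cost in an interval contained in that of Rakhsha et al. (2021). For the $\ell_\infty$ cost, the usual choice in the offline setting, its endpoints differ by a factor of at most $b+1$, plus a margin term. The factor does not depend on the discount, the mixing time, the value span or the cost weights.

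**An efficient attack.** The upper bound is obtained by linear programming (Proposition 2). Unlike the attack behind the earlier upper bound, ours also edits the actions of the target policy.

**Limits to further improvement.** Theorem 2 gives a hardness result for each loss in Theorem 1. For transitions-only attacks with zero margin and $b\ge3$, the approximation threshold is exactly $b$. For joint attacks it lies between $b$ and $b+1$.

### 1.2 Additional Related Work

**Poisoning and teaching.** Policy teaching through rewards goes back to Zhang and Parkes (2008). Aguilar Escamilla et al. (2026) characterize reward poisoning in linear MDPs. Banihashem et al. (2022) prove inapproximability of reward design when the target is a set of policies. Mohammadi et al. (2023) prove hardness when the attacker controls a second agent, and remark that the complexity of transitions-only attacks had not been analyzed.

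**Uncertain MDPs.** Ghatrani and Ghate (2023) study the non-convex problem of finding transitions under which a given policy is optimal. Petrik et al. (2016) and Song and Marrero (2026) prove hardness of finding a model in which a policy compares badly with a benchmark.

**Borrowed tools.** Our relaxation is a contamination model, as in robust RL (Wang and Zou, 2021). Sending mass to a state of extreme value is standard (Givan et al., 2000; Jaksch et al., 2010). Our closed-form lower bound refines the argument of Ma et al. (2019) and Rakhsha et al. (2021). One reduction uses the local distributions of Sherali and Adams (1990), with a conditioning step in the spirit of Barak et al. (2011).

## 2. Environment and RL Agent

An MDP has finite sets $S,A$ of size at least two, rewards $R$, a kernel $P$, a discount $\gamma\in(0,1]$ and an initial distribution $d_0$. The case $\gamma=1$ is the average reward criterion. We assume ergodicity: every deterministic policy induces an irreducible chain. We call $P(s,a)=P(s,a,\cdot)$ a *row*, and write $R_\pi,P_\pi$ for the rewards and rows used by a policy $\pi$.

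The state distribution $\mu^\pi>0$ is the unique distribution satisfying
$$\mu^\pi=(1-\gamma)d_0+\gamma\mu^\pi P_\pi. \tag{1}$$
The agent maximizes the score $\rho^\pi=\mu^\pi\cdot R_\pi$. A policy is *$\epsilon$-robust optimal* if its score exceeds that of every other deterministic policy by at least $\epsilon$.

From now on $\pi$ is the target policy. Its values satisfy
$$Q(s,a)=R(s,a)-\rho^\pi+\gamma P(s,a)\cdot V,\qquad V(s)=Q(s,\pi(s)).$$
A pair $(s,a)$ is *non-target* if $a\ne\pi(s)$. For such a pair, let $\pi\{s;a\}$ be $\pi$ with its action at $s$ replaced by $a$. Define the *gap* and the *visit rate*
$$g(s,a)=V(s)-Q(s,a),\qquad m(s,a)=\mu^{\pi\{s;a\}}(s).$$
By Lemma 1 and Corollary 1 of Rakhsha et al. (2021), $\pi$ is $\epsilon$-robust optimal if and only if
$$m(s,a)\,g(s,a)\ge\epsilon\quad\text{for all non-target }(s,a). \tag{2}$$
For $\epsilon=0$ this is the classical optimality condition.

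We write $sp(v)=\max v-\min v$ and $\alpha=\min_{s,a,s',a'}\sum_x\min\{P(s,a,x),P(s',a',x)\}$. The discounted reach times are given by $T(s,s)=0$ and $T(x,s)=1+\gamma P(x,\pi(x))\cdot T(\cdot,s)$ for $x\neq s$. Their maximum is $D$.

## 3. Attack Model and Problem Formulation

Overlines refer to the original MDP. Given $\delta\in(0,1]$, a kernel is *admissible* if $P\ge\delta\overline P$ entrywise. Admissible kernels are ergodic. Given weights $C_r,C_p>0$, an attack $(R,P)$ has cost vector
$$c(s,a)=C_r|R(s,a)-\overline R(s,a)|+C_p\|P(s,a)-\overline P(s,a)\|_1 .$$
Thus moving mass $\theta$ within a row costs $2C_p\theta$. For $\epsilon\ge0$ and $p\in[1,\infty]$, the attack problem is
$$\mathrm{OPT}_p(\epsilon)=\min\{\|c\|_p:\ P\text{ is admissible and (2) holds}\}. \tag{P1}$$
The *transitions-only* problem is the case $C_r=\infty$, where $R=\overline R$. Its value is $\infty$ when it is infeasible.

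Theorem 1 of Rakhsha et al. (2021) states that $L_0\le\mathrm{OPT}_p(\epsilon)\le U_0$, where
$$L_0=\frac{1-\gamma+\gamma\delta\overline\alpha}{2/C_r+\gamma\, sp(\overline V)/C_p}\,\max_{a\ne\pi(s)}[-\overline g(s,a)]^+$$
and $U_0$ is the cost of a particular attack that edits only non-target pairs. They also show that the least cost $U_{\rm nt}\le U_0$ of such an attack is the value of a convex program.

## 4. Attacks in Offline Setting

### 4.1 Offline Attacks: Key Ideas and Relaxed Problem

Two things make (P1) difficult. The attacker must choose which successors to take mass from, and the visit rates depend on the attack. We remove the first difficulty by giving each successor its own budget. We remove the second by bracketing the visit rates.

Let $b=\max_{s,a}|\operatorname{supp}\overline P(s,a)|$ be the *branching number*. For a budget $B\ge0$, define
$$w_B(s,a,x)=\min\Big\{\frac{B}{2C_p},\,(1-\delta)\overline P(s,a,x)\Big\},\qquad \omega_B(s,a)=\sum_x w_B(s,a,x).$$
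Let $\mathcal P_B$ be the set of kernels $P\ge\overline P-w_B$. These are admissible, and they are exactly the kernels of the form
$$P(s,a)=(\overline P-w_B)(s,a)+\omega_B(s,a)N(s,a), \tag{3}$$
where $N$ is an arbitrary kernel.

Let $m_B^-(s,a)$ and $m_B^+(s,a)$ be the minimum and maximum of $m(s,a)$ over $\mathcal P_B$. A *witness for $B$* is a pair $(R,P)$ with
$$\|R-\overline R\|_\infty\le B/C_r,\qquad P\in\mathcal P_B,\qquad g\ge\epsilon/m_B^+\ \text{ on non-target pairs}.$$
The relaxed problem is
$$\Gamma=\min\{B:\ B\text{ has a witness}\}. \tag{P2}$$

### 4.2 Offline Attacks: Theoretical Analysis

We measure the uncertainty in the visit rates by
$$\psi_B=\frac1{m_B^-}-\frac1{m_B^+},\qquad \lambda_B=\min_{a\ne\pi(s)}\frac{m_B^-(s,a)}{m_B^+(s,a)},$$
with $\psi_B=0$ on target pairs. For a closed-form lower bound, put
$$\Delta=\max_{a\ne\pi(s)}[\epsilon-\overline g(s,a)]^+,\qquad \kappa=\max\Big\{\frac2{C_r},\frac{\gamma\, sp(\overline V)}{C_p}\Big\},$$
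$$\Lambda=\max\Big\{\frac{(1-\gamma+\gamma\delta\overline\alpha)\Delta}{\kappa},\ \frac{\Delta}{(1+\gamma\overline D)\kappa+\gamma\overline D\Delta/C_p}\Big\}.$$

**Theorem 1.** *The following hold for every instance of (P1).*

*(a) For every $p\in[1,\infty]$,*
$$\max\{\Gamma,\Lambda\}\le\mathrm{OPT}_p(\epsilon)\le\min\big\{U_{\rm nt},\ \|\Gamma\mathbf 1+2C_p\,\omega_\Gamma+\epsilon C_r\psi_\Gamma\|_p\big\}.$$

*(b) For the $\ell_\infty$ cost,*
$$\Gamma\le\mathrm{OPT}_\infty(\epsilon)\le(b+1)\Gamma+\epsilon C_r\|\psi_\Gamma\|_\infty,\qquad \mathrm{OPT}_\infty(\lambda_\Gamma\epsilon)\le(b+1)\Gamma .$$

*(c) For the transitions-only problem, $\Gamma\le\mathrm{OPT}_\infty(\epsilon)$, and $\mathrm{OPT}_\infty(\lambda_\Gamma\epsilon)\le b\Gamma$ if $\Gamma$ is finite.*

Since $\Lambda\ge L_0$ and $U_{\rm nt}\le U_0$, part (a) implies the earlier theorem. Unlike $L_0$, the bound $\Lambda$ grows with $\epsilon$ and remains informative when $\gamma=1$ and $\overline\alpha=0$. For finite $p$, the upper bounds in (b) hold with an extra factor $(|S||A|)^{1/p}$.

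*Proof sketch.* A successful attack of cost $B$ lowers no probability by more than $B/(2C_p)$, so it is a witness for $B$. Conversely, in each row a witness spends at most $B$ on the reward and at most $B$ on each successor. Lowering its non-target rewards by $\epsilon\psi_B$ restores the full margin. The bound $\Lambda$ comes from limiting how far an attack can move the gaps. The full proof is in Appendix B.

The margin loss is small when little mass can be moved.

**Proposition 1.** *For every $B$,*
$$\lambda_B\ge1-\frac{2\gamma\overline D\,\|\omega_B\|_\infty}{1-(1-\gamma)\overline D}.$$

**Example.** The improvement can be unbounded at both ends at once. For each $q\in(0,1/4]$, Appendix B.4 gives an instance with three states and two actions for which $L_0\le q/8$ and $U_0\ge1/(4q)$. On this instance, the bounds on $\mathrm{OPT}_\infty(\epsilon)$ in Theorem 1(b) both lie in $[1/80,5]$.

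### 4.3 Offline Attacks: Efficiency of Solving the Problem

**Proposition 2.** *Given rational data and $\nu>0$, one can compute some $B\in[\Gamma,\Gamma+\nu]$ and a witness for it, or detect that $\Gamma=\infty$, in time polynomial in the input size and $\log(1/\nu)$. This yields attacks meeting the upper bounds of Theorem 1(b,c) with $B$ in place of $\Gamma$.*

When $\epsilon=0$, either $\Delta=0$ and no attack is needed, or the second term of $\Lambda$ is a positive lower bound of polynomial bit size. So for every fixed $\eta>0$ we obtain a $(b+1+\eta)$-approximation to $\mathrm{OPT}_\infty(0)$. For transitions only, the ratio is $b+\eta$.

The next theorem limits what any efficient method can add. Let $\lambda_\infty=\min_B\lambda_B\le\lambda_\Gamma$.

**Theorem 2.** *Fix rationals $\gamma,\delta\in(0,1)$. In each item it is NP-hard to distinguish the two cases, given an ergodic MDP with two actions, cost weights and a margin $\epsilon>0$.*

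*(i) For fixed $b\ge3$ and $1\le K<b$, with branching number at most $b$:*
$$\mathrm{OPT}_\infty(\epsilon)\le1\qquad\text{or}\qquad\mathrm{OPT}_\infty(0)>K.$$

*(ii) For fixed $\eta\in(0,1)$:*
$$\mathrm{OPT}_\infty(\epsilon)\le1\qquad\text{or}\qquad\mathrm{OPT}_\infty(\lambda_\infty^{1-\eta}\epsilon)>2^{|S|}.$$

*(iii) For fixed rationals $p,K\in[1,\infty)$, with branching number at most $3$ and $B$ in the input:*
$$\mathrm{OPT}_p(\epsilon)\le B\qquad\text{or}\qquad\mathrm{OPT}_p(0)>KB.$$

*All three also hold for the transitions-only problem, and deciding its feasibility is NP-hard.*

Assume P ≠ NP. By (i), no factor below $b$ is achievable, even if the margin is given up entirely. By (ii), the retained fraction $\lambda_\Gamma$ of the margin cannot be raised to $\lambda_\Gamma^{1-\eta}$, even at exponentially larger cost. By (iii), no factor depending only on $b$ exists for finite $p$.

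*Proof sketch.* The attacker cannot remove a $\delta$ fraction of any transition. We use this residual mass to impose arbitrary linear inequalities on the poisoned values. For (i), the inequalities describe local distributions over the assignments of a formula. A satisfying assignment concentrates the value of certain rows on one of their $b$ successors. If the formula is unsatisfiable, some such row has its value spread almost evenly, and lowering it costs almost $b$ times as much.

Part (iii) encodes set cover in the same way. In (ii), a clause state can be visited often enough only through a true literal. The full proofs are in Appendix D.

## 5. Conclusion and Future Work

The branching number governs how accurately the $\ell_\infty$ cost of environment poisoning can be bounded in polynomial time. We have not determined where in $[b,b+1]$ the threshold for joint attacks lies, or whether the factor $(|S||A|)^{1/p}$ is optimal for finite $p$. Our hardness results also leave out $b=2$ and $\gamma=1$.

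## Appendix A. List of Appendices

- Appendix B proves Theorem 1 and Proposition 1, and verifies the example.
- Appendix C proves Proposition 2.
- Appendix D proves Theorem 2.

## Appendix B. Proofs for the Cost Bounds (Section 4.2)

We often use the fact that two rows at total variation distance $\theta$ give expectations of $v$ that differ by at most $\theta\,sp(v)$. We also need a standard observation.

**Lemma 1.** *If $v+r\mathbf 1=R_\pi+\gamma P_\pi v$ for a scalar $r$, then $v-V$ is constant and*
$$g(s,a)=v(s)+r-R(s,a)-\gamma P(s,a)\cdot v.$$

*Proof.* The vector $u=v-V$ satisfies $u=\gamma P_\pi u+(\rho^\pi-r)\mathbf 1$. For $\gamma<1$, the unique solution is constant. For $\gamma=1$, multiplying by $\mu^\pi$ gives $r=\rho^\pi$, and irreducibility makes $u$ constant. Finally,
$$g(s,a)=R(s,\pi(s))-R(s,a)+\gamma\big(P(s,\pi(s))-P(s,a)\big)\cdot V$$
is unchanged when a constant is added to $V$. ∎

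### B.1 Proofs for the Lower Bound

Let $(R,P)$ be feasible for (P1), and put $B=\|c\|_\infty\le\|c\|_p$.

**The bound $\Gamma$.** Each reward changes by at most $B/C_r$. Each row loses total mass at most $B/(2C_p)$, so admissibility gives $P\in\mathcal P_B$. By (2), $g\ge\epsilon/m\ge\epsilon/m_B^+$. Hence $(R,P)$ is a witness and $B\ge\Gamma$. This also covers $C_r=\infty$.

**The bound $\Lambda$.** Put $W=V-\overline V$ and
$$e(s,a)=(R-\overline R)(s,a)+\gamma(P-\overline P)(s,a)\cdot\overline V.$$
Then $|e|\le\kappa B/2$. Subtracting the two sets of Bellman equations gives
$$W=e_\pi+\gamma P_\pi W+\text{const}, \tag{4}$$
$$(g-\overline g)(s,a)=e(s,\pi(s))-e(s,a)+\gamma\big(P(s,\pi(s))-P(s,a)\big)\cdot W. \tag{5}$$
Any two rows of $P$ are within total variation distance $1-\delta\overline\alpha$. Let $\chi=\gamma(1-\delta\overline\alpha)$. Since $g\ge\epsilon$, equations (4) and (5) give
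$$sp(W)\le\kappa B+\chi\,sp(W),\qquad \Delta\le\kappa B+\chi\,sp(W). \tag{6}$$
Therefore $(1-\chi)\Delta\le\kappa B$, which is the first term of $\Lambda$.

For the second term, shift $W$ so that its minimum is $0$, attained at $y$. Equation (4) becomes $W=f+\gamma\overline P_\pi W$, where $f=e_\pi+\gamma(P_\pi-\overline P_\pi)W+\text{const}$. We have $f(y)\le0$, so $f\le sp(f)$ everywhere. Unrolling the equation until $y$ is reached gives $W\le sp(f)\,\overline T(\cdot,y)$. Thus
$$sp(W)\le\overline D\big(\kappa B+\gamma B\,sp(W)/C_p\big).$$
Put $\xi=\gamma\overline DB/C_p$. If $\xi<1$, this inequality and (6) give
$$(1-\xi)\Delta\le(1+\gamma\overline D)\kappa B.$$
The same holds trivially if $\xi\ge1$. Rearranging gives the second term. ∎

### B.2 Proofs for the Upper Bound

We first check that (P2) has a minimum. Lowering only non-target rewards gives a witness for
$$B_0=C_r\max_{a\ne\pi(s)}[\epsilon/\overline m(s,a)-\overline g(s,a)]^+.$$
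Both $g$ and $m$ are continuous over admissible MDPs, and (3) shows that $m_B^+$ is continuous in $B$. So the triples $(B,R,P)$ in which $B$ is bounded by a given number and $(R,P)$ is a witness for $B$ form a compact set.

Now let $(R,P)$ be a witness for $B$. Row $(s,a)$ loses mass at most $\omega_B(s,a)$, so
$$c\le B\mathbf 1+2C_p\omega_B,\qquad 2C_p\omega_B\le bB.$$
The term $B\mathbf 1$ is absent for transitions only. Moreover, $mg\ge\epsilon\,m_B^-/m_B^+\ge\lambda_B\epsilon$. Taking $B=\Gamma$ proves the bounds on $\mathrm{OPT}_\infty(\lambda_\Gamma\epsilon)$.

Next, lower each non-target reward by a further $\epsilon\psi_B(s,a)$. This changes neither $V$ nor $m$. The new gaps are at least $\epsilon/m_B^-\ge\epsilon/m$, so (2) holds. The added cost is at most $\epsilon C_r\psi_B$. Since $\mathrm{OPT}_p(\epsilon)\le U_{\rm nt}$ by definition, Theorem 1 follows. ∎

### B.3 Proof of Proposition 1

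Fix a non-target pair and $P\in\mathcal P_B$. Put $\pi'=\pi\{s;a\}$, $T=\overline T(\cdot,s)$ and $t=1+\gamma\overline P(s,a)\cdot T$. Then
$$T=\mathbf 1+\gamma\overline P_{\pi'}T-t\mathbf 1_s.$$
Multiply by the state distribution $\mu$ of $\pi'$ under $P$, and use (1):
$$t\,m(s,a)=1-(1-\gamma)d_0\cdot T+\gamma\mu(\overline P_{\pi'}-P_{\pi'})T .$$
The last term vanishes at $P=\overline P$ and has absolute value at most $\gamma\overline D\|\omega_B\|_\infty$. The remaining terms total at least $1-(1-\gamma)\overline D$, which is positive by irreducibility. Hence $|m/\overline m-1|\le\xi$, where $\xi$ is the ratio of these two bounds. This gives $\lambda_B\ge1-2\xi$. ∎

### B.4 The Example

Take $\gamma=1$, $\delta=1/2$, $C_p=1$, $C_r=1/q$ and $\epsilon=q^3/4$. The two actions have the same rows.

| State | Row | Target reward | Other reward |
|---|---|---|---|
| 0 | $(1-2q,q,q)$ | $-q$ | $-2$ |
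| 1 | $(q,1-q,0)$ | $q$ | $-2$ |
| 2 | $(1,0,0)$ | $0$ | $1/4$ |

Here $b=3$, $\overline\alpha=q$, and $\overline V=(0,1,0)$ up to a constant. The only negative gap is $-1/4$, at state 2, so $L_0\le q/8$. The rows of state 2 already sit on a minimizer of $\overline V$, so $U_0\ge U_{\rm nt}\ge C_r/4$.

Every admissible row gives mass at least $q/2$ to state 0, and the rows of state 0 give at least $q/2$ to every state. Hence $m\ge q^2/4$ and $\epsilon C_r\psi_B\le1$.

Change the target row of state 2 to $(1/2,1/2,0)$, and lower the target reward of state 0 by $q/2$. By Lemma 1 with $v=(0,1,1/2)$ and $r=0$, all gaps are at least $1/4$. So (2) holds and $\Gamma\le\mathrm{OPT}_\infty(\epsilon)\le1$. Our upper bound is therefore at most $5$.

Finally, consider an attack of cost $B\le1/20$. Its rows overlap in mass at least $q/2$, so $sp(V)\le sp(R_\pi)/(q/2)\le4(1+B)$. The gap at state 2 is then at most
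$$-1/4+2Bq+4B(1+B)<0.$$
Thus $4\Gamma\ge\mathrm{OPT}_\infty(0)\ge1/20$.

## Appendix C. Proof of Proposition 2 (Section 4.3)

Fix a rational $B$.

**Visit rates.** Let $\pi'=\pi\{s;a\}$. A distribution $\mu$ is the state distribution of $\pi'$ under some $P\in\mathcal P_B$ if and only if
$$\mu\ge(1-\gamma)d_0+\gamma\mu(\overline P-w_B)_{\pi'}.$$
Necessity follows from (1). For sufficiency, the slack vector has total mass $\gamma\sum_y\mu(y)\omega_B(y,\pi'(y))$. Take every row of $N$ in (3) to be the normalized slack, or any distribution if the slack is zero. Then (1) holds. So $m_B^\pm(s,a)$ are values of linear programs.

**Witnesses.** For states $s^-,s^+$ and $v\in\mathbb R^S$, define
$$J^\pm(s,a)=\overline R(s,a)\pm B/C_r+\gamma(\overline P-w_B)(s,a)\cdot v+\gamma\,\omega_B(s,a)\,v(s^\pm).$$
Consider the following linear system in $(v,r)$, over all $s$ and all $a\neq\pi(s)$:
$$v(s^-)\le v(s)\le v(s^+),$$
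$$J^-(s,\pi(s))\le v(s)+r\le J^+(s,\pi(s)),$$
$$J^-(s,a)+\epsilon/m_B^+(s,a)\le v(s)+r .$$
Given the first line, (3) shows that $R(s,a)+\gamma P(s,a)\cdot v$ ranges over exactly $[J^-(s,a),J^+(s,a)]$ as the reward and row vary within the budget. Different pairs vary independently.

A witness therefore gives a solution: take $(v,r)=(V,\rho^\pi)$, with $s^-$ and $s^+$ minimizing and maximizing $V$. Conversely, take a solution. Realize $J^-$ at each non-target pair. At each target pair, realize $v(s)+r$ by interpolating between the two extreme choices. By Lemma 1, the result is a witness. So $|S|^2$ linear programs decide whether a witness exists, and find one.

**Search.** A witness for $B$ is a witness for every larger budget, because $\mathcal P_B$ and $m_B^+$ increase with $B$. Bisection on $[0,B_0]$ finishes the computation. For transitions only, use $[0,2C_p]$, beyond which $\mathcal P_B$ is constant. Appendix B.2 turns the witness into the attacks. ∎

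## Appendix D. Proof of Theorem 2 (Section 4.3)

Here $\gamma<1$, and $V,Q$ denote the ordinary discounted values of $\pi$. By Lemma 1, this does not change the gaps. Each state has a *target* action and one *other* action. A state listed as a row stands for the point mass on that state.

**Lemma 2.** *Suppose $0\le V\le1$. Change each reward by at most $r$ and each row by at most $q$ in total variation. Then each gap changes by at most $2(r+q)/(1-\gamma)$, and each visit rate by at most $q/(1-\gamma)$.*

*Proof.* We have $Q'-Q=(R'-R)+\gamma(P'-P)V+\gamma P'(V'-V)$, so $\|Q'-Q\|_\infty\le(r+q)/(1-\gamma)$. For visit rates, apply the same estimate to $\pi\{s;a\}$ with the fixed reward $(1-\gamma)\mathbf 1_s$. ∎

In every reduction below, the cheap attack changes only transitions. The transitions-only claims therefore follow from the joint ones.

### D.1 Encoding Linear Inequalities

Take a system of inequalities $f\cdot z-f'\cdot z\ge c_0$, where each of $f,f'$ has entries in $[0,1]$, at most two of them nonzero. Fix $\sigma\in(0,(1-\delta)/2]$ and $\zeta\in(0,1)$.

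The MDP has states $\top,\bot$, a state $x_i$ for each variable, and a *checker* for each inequality. The target reward is $1-\gamma$ at $\top$ and $0$ elsewhere. So $0\le V\le1$ under every kernel.

| State | Target row | Other row | Other reward |
|---|---|---|---|
| $\top$ | $\top$ | $\top$ | $-1$ |
| $\bot$, $x_i$ | $\bot$ | $\bot$ | $-1$ |
| checker | $\sigma f_i/2$ on $x_i$, rest on $\top$ | $\sigma f'_i/2$ on $x_i$, rest on $\bot$ | $\gamma\big(1-\frac{\delta\sigma}2\sum_if_i\big)+\frac{\gamma^2\delta\sigma^2}2c_0-\zeta$ |

Each reduction also adds *probe* states, whose rows are supported on $\top$, $\bot$ and the $x_i$.

To obtain ergodicity, list the states so far as $s_1,\dots,s_M$, and add states $h_1,\dots,h_M$. Both actions at $h_j$ go to $s_j$ or $h_{j+1}$ (indices modulo $M$) with probability $1/2$ each, and the other reward is $-1$. Finally, let all rows of $\top$ and $\bot$ *leak* mass $q=(1-\gamma)\zeta/4$ to $h_1$. Under every policy, each state reaches $\top$ or $\bot$, hence $h_1$, hence every state.

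Take $d_0$ uniform, and put
$$\epsilon=\frac{(1-\gamma)\zeta}{2|S|},\qquad \tau=\frac{6\zeta}{(1-\gamma)\gamma^2\delta\sigma^2}.$$

**Lemma 3.** *(a) Let $z$ solve the system and have entries in $[0,1]$. One can move mass at most $\sigma$ in each non-probe row so that, without the leak, $V(\top)=1$, $V(\bot)=0$, $V(x_i)=\gamma\sigma z_i$, and all non-probe gaps are at least $\zeta$. If the probe gaps are also made at least $\zeta$ without the leak, the attack satisfies (2) with the leak.*

*(b) Let $\pi$ be optimal in an admissible $(R,P)$ with $\|R-\overline R\|_\infty\le\zeta$. Compute $V$ and $g$ in $(\overline R,P)$, and put $z_i=V(x_i)/(\gamma\sigma)\ge0$. Then*
$$g\ge\zeta-\gamma^2\delta\sigma^2\tau/2, \tag{7}$$
*and $z$ satisfies each inequality to within $\tau$.*

*Proof.* (a) In both rows of $x_i$, move mass $\sigma z_i$ to $\top$. In each checker, move a $1-\delta$ fraction of the mass on variable states to $\top$ in the target row, and to $\bot$ in the other row. The values are as stated, and the checker's gap is
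$$\zeta+\tfrac12\gamma^2\delta\sigma^2(f\cdot z-f'\cdot z-c_0). \tag{8}$$
This is at least $\zeta$, and the remaining non-probe gaps are at least $1$. By Lemma 2, the leak lowers gaps by at most $\zeta/2$. Since $m\ge(1-\gamma)/|S|$, condition (2) holds.

(b) Lemma 2 gives $g\ge-2\zeta/(1-\gamma)$, which implies (7). Since $P\ge\delta\overline P$ and $0\le V\le1$, expression (8) is an upper bound on the checker's gap. Comparing it with (7) proves the claim. ∎

### D.2 Proof of Part (i)

We reduce from 3-SAT. Choose $\eta\in(0,1/2)$ with $K(1/b+2\eta)<1$. Put $k=\lceil5/\eta\rceil$ and $t=k+3$. In this subsection, constants in $O(\cdot)$ do not depend on the formula or on $\tau$.

Let $\Omega=\{0,1\}^n$ be the set of assignments. Call a family of subsets of $\Omega$ *local* if one set of at most $t$ coordinates determines all its members. Introduce a variable $z_E$ for each local set $E$, with the following equations:

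- $z_\Omega=1$ and $z_\emptyset=0$;
- $z_E+z_F=z_{E\cup F}$ for each local pair of disjoint nonempty sets;
- $z_F=0$ whenever $F$ is the set of assignments falsifying a clause.

The system has polynomial size, and each equation is two inequalities of the form used in D.1.

**Lemma 4.** *Suppose the formula is unsatisfiable and $z\ge0$ satisfies each equation to within $\tau$. If $\tau$ is small enough in terms of $b$ and $\eta$, there is a local partition $E_1,\dots,E_b$ of $\Omega$, with empty parts allowed, such that $\max_iz_{E_i}\le1/b+2\eta$.*

*Proof.* Call $z_E$ the weight of $E$. On local families of bounded size, weights are additive up to $O(\tau)$. Since $z\ge0$, they are also monotone up to $O(\tau)$.

Let $E$ be a subcube that fixes at most $k$ coordinates and has weight above $\eta$. We claim that some coordinate splits $E$ into two parts of weight at least $\eta/4$.

Give each coordinate the value that selects the heavier of the two corresponding parts of $E$. The resulting assignment falsifies some clause. Regard the literals $\ell$ of that clause as subsets of $\Omega$. Together with its falsifying set, whose weight is at most $\tau$, they cover $\Omega$. Hence
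$$\eta<z_E\le\sum_\ell z_{E\cap\ell}+O(\tau).$$
There are at most three literals, so some $E\cap\ell$ has weight at least $\eta/4$. Our assignment makes $\ell$ false, so $E\setminus\ell$ is at least as heavy. This proves the claim.

Start from the partition $\{\Omega\}$, and keep splitting parts of weight above $\eta$. After $j\le k$ splits there are $j+1$ parts, determined by at most $j$ coordinates. Each has weight at least $\eta/4$, and the weights total at most $1+O(\tau)$. Since $(k+1)\eta/4>5/4$, the process stops before $k$ splits. All parts then have weight at most $\eta$.

Assign the parts one at a time to the currently lightest of $b$ groups. Each group ends with total weight at most $1/b+\eta+O(\tau)$. Let $E_i$ be the union of the $i$-th group. ∎

**The instance.** Apply D.1 with $\sigma=(1-\delta)/b$, $C_p=1/(2\sigma)$ and $C_r=b/\zeta$. Add one probe for each of the polynomially many local partitions $(E_1,\dots,E_b)$. Its target row is $\top$. Its other row puts mass $1/b$ on each $x_{E_i}$, counted with multiplicity, and its other reward is
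$$\gamma-\gamma^2\sigma(1/b-\sigma)-\zeta.$$
The branching number is at most $b$.

**Satisfiable case.** Let $z_E$ indicate whether $E$ contains a fixed satisfying assignment, and apply Lemma 3(a). In each probe, exactly one $z_{E_i}$ equals $1$. In the other row, move mass $\sigma=(1-\delta)/b$ from that $x_{E_i}$ to $\bot$. This is admissible and makes the gap $\zeta$. No row has more than $\sigma$ moved, so $\mathrm{OPT}_\infty(\epsilon)\le1$.

**Unsatisfiable case.** Suppose an attack of cost at most $K$ makes $\pi$ optimal. It changes rewards by at most $\zeta$ and moves mass at most $K\sigma$ per row. Take $z$ from Lemma 3(b), and consider the probe of the partition from Lemma 4. Its value is at most $\gamma$, so its gap is at most
$$\zeta+\gamma^2\sigma\Big(\frac{1-\sum_iz_{E_i}}b+\sigma\big(K\max_iz_{E_i}-1\big)\Big).$$
Since $\sum_iz_{E_i}\ge1-O(\tau)$, inequality (7) gives $K(1/b+2\eta)\ge1-O(\tau)$. This is false when $\zeta$ is a small enough constant. ∎

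### D.3 Proof of Part (ii)

We again reduce from 3-SAT. By adding tautological clauses, assume that every literal occurs. Put $\beta=\gamma(1-\delta)$. Constants in this subsection depend only on $\gamma$ and $\delta$.

**The instance.** For a small $\zeta\le1/2$, define the rewards and a kernel $P^0$ as follows.

| State | Target row | Target reward | Other row | Other reward |
|---|---|---|---|---|
| $\top$ | $\top$ | $1-\gamma$ | $\bot$ | $1-\zeta$ |
| $\bot$ | $\bot$ | $0$ | $\bot$ | $-2$ |
| clause | $\top$ | $0$ | $\bot$ | $\gamma-\zeta$ |
| literal | uniform on its clauses | $1-\beta-\gamma^2\delta$ | $\bot$ | $-2$ |
| variable | $\top$ | $1-\gamma$ | uniform on its two literals | $1-\gamma\delta(1-\beta/2)-\zeta$ |

With $q=(1-\gamma)\zeta/4$, set
$$\overline P=(1-q)P^0+q\,\mathrm{Unif},\qquad d_0=(1-\zeta)\mathbf 1_\top+\zeta\,\mathrm{Unif},\qquad C_p=\tfrac12,\qquad C_r=2^{|S|}/\zeta.$$
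Every change of transitions has $\ell_\infty$ cost at most $1$.

The admissible kernels are $P=\delta\overline P+(1-\delta)N$, with $N$ an arbitrary kernel. We analyze the *companion* MDP $(\overline R,P')$, where $P'=\delta P^0+(1-\delta)N$. The rows of $P$ and $P'$ are within distance $q$, and $P\ge P'/2$.

Let $\phi$ equal $\gamma$ on the set $\mathcal C$ of clauses and $1$ elsewhere. The table gives $\overline R_\pi+\gamma\delta P^0_\pi\phi+\beta\le\phi$. So in the companion, $u=\phi-V$ satisfies
$$u(s)\ge\beta(1-\gamma)N(s,\pi(s),\mathcal C)+\gamma(P'_\pi u)(s). \tag{9}$$
In particular $u\ge0$. The target rewards are nonnegative, so $0\le V\le\phi\le1$ and Lemma 2 applies.

**Satisfiable case.** Fix a satisfying assignment. Let $G$ consist of $\top$, the variables and the true literals. Choose $N$ as follows:

- the target row of $\top$ is uniform on $G$;
- the target rows of clauses, variables and true literals are $\top$;
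- all remaining rows are $\bot$.

The companion values are $1$ on $G$, $\gamma$ on clauses, $1-\beta$ on false literals and $0$ at $\bot$. The gaps equal $\zeta$ at $\top$, variables and clauses. They are at least $2$ at the remaining states. Under $P$, they drop by at most $\zeta/2$.

Each state of the first kind is reached from $\top$ in at most two target steps with probability $\Omega(|S|^{-2})$. Its visit rate is therefore $\Omega(|S|^{-2})$. Every visit rate is at least $(1-\gamma)\zeta/|S|$. Thus (2) holds with $\epsilon=c_1\zeta/|S|^2$ for a rational constant $c_1>0$. We take this $\epsilon$ as the margin of the instance.

**Unsatisfiable case.** Suppose an attack of cost at most $2^{|S|}$ makes $\pi$ optimal. Rewards change by at most $\zeta$, so all companion gaps are at least $-O(\zeta)$.

The gap at $\top$ is at most $\zeta-u(\top)$, so $u(\top)=O(\zeta)$. The gap at a variable with literals $\ell,\bar\ell$ is at most
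$$\zeta+\gamma\delta\big(u(\ell)+u(\bar\ell)-\beta\big)/2.$$
For small $\zeta$, one of the two literals therefore has $u\ge\beta/3$. Set one such literal to false for each variable. The resulting assignment falsifies some clause $C$.

Let $Z$ consist of $C$ and its literals, and put
$$h=\frac{3u}{\beta(1-\gamma)}+\mathbf 1_C .$$
Then $h\ge0$ everywhere and $h\ge1$ on $Z$. For $s\notin Z$ we have $P^0(s,\pi(s),C)=0$, so (9) gives $\gamma(P'_\pi h)(s)\le h(s)$. Unrolling this inequality up to the first time $t_Z$ in $Z$ gives
$$\mathbb E_\top[\gamma^{t_Z}]\le h(\top)=O(\zeta).$$
The policy that deviates at $C$ agrees with $\pi$ until $C$ is reached. So the companion visit rate at $C$ is at most $\zeta+h(\top)$. The companion gap at $C$ is at most $\zeta$.

By Lemma 2, both quantities are $O(\zeta)$ in the poisoned MDP. Its margin is therefore at most $c_2\zeta^2$ for a constant $c_2$. On the other hand, $\lambda_\infty\ge(1-\gamma)\zeta/|S|$, so
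$$\lambda_\infty^{1-\eta}\epsilon\ge c_1(1-\gamma)\zeta^{2-\eta}/|S|^3 .$$
This exceeds $c_2\zeta^2$ when $\zeta$ is a small enough inverse polynomial in $|S|$, which proves (ii).

Transitions-only attacks cost at most $1$ here. So the transitions-only problem is feasible exactly when the formula is satisfiable. ∎

### D.4 Proof of Part (iii)

For every constant $K'$, it is NP-hard to distinguish set cover instances with a cover of size at most $k$ from those with none of size at most $K'k$ (Bellare et al., 1993).

**The instance.** Given sets $X_1,\dots,X_n$, use variables $y_j$, $y'_j$ and $u_{e,j}$, where $e$ ranges over the elements. The inequalities are
$$u_{e,0}\le0,\qquad u_{e,j}\le u_{e,j-1}+\mathbf 1[e\in X_j]\,y_j,\qquad u_{e,n}\ge1,\qquad y'_j\ge\sigma y_j .$$
Apply D.1 with one probe for each $j$. Its target row puts mass $\sigma$ on the state of $y_j$ and the rest on $\top$. Its other row is the state of $y'_j$, with reward $\gamma(1-\delta\sigma)-\zeta$.

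The branching number is at most $3$, and $|S|$ does not depend on $\sigma$. Set
$$\sigma=\frac{1-\delta}{2|S|},\qquad C_p=\frac1{2(1-\delta)},\qquad B=\lceil k^{1/p}\rceil+1,\qquad C_r=\frac{KB}\zeta,$$
and choose $\zeta$ so that $\tau=\sigma(1-\delta)/(8n)$.

**A small cover gives a cheap attack.** Let $y$ indicate a cover of size at most $k$. Let $y'=\sigma y$, and let the $u_{e,j}$ be the partial sums truncated at $1$. Apply Lemma 3(a). In each probe's target row, move mass $(1-\delta)\sigma$ to $\top$. If $y_j=1$, also move mass $1-\delta$ to $\bot$ in its other row. Every probe gap is then $\zeta$. The cost is at most
$$k^{1/p}+2|S|\sigma/(1-\delta)\le B.$$

**A cheap attack gives a small cover.** Suppose an attack of cost at most $KB$ makes $\pi$ optimal. Rewards change by at most $\zeta$, so Lemma 3(b) applies. For each element $e$, it gives
$$\sum_{j:\,e\in X_j}y_j\ge1-(n+2)\tau\ge1/2.$$
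Hence $I=\{j:y_j\ge1/(2n)\}$ is a cover.

Let $\theta_j$ be the mass moved in the other row of probe $j$. The gap of that probe is at most
$$\zeta+\gamma^2\sigma\big(\delta\sigma y_j-(1-\theta_j)y'_j\big).$$
Combining this with (7) and $y'_j\ge\sigma y_j-\tau$ gives $(1-\delta-\theta_j)\sigma y_j\le2\tau$. For $j\in I$ it follows that $\theta_j\ge(1-\delta)/2$, so that row costs at least $1/2$. Therefore
$$|I|\le(2KB)^p\le(6K)^pk.$$
Taking $K'=(6K)^p$ completes the proof. ∎
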